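\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Orth}{Orth}
\newcommand{\alg}{\textsf{DisMUSE}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{DisMUSE Revisited: A Short Convergence Proof\\ without Momentum-Consensus Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers that orthogonalize a momentum matrix are now being adapted to distributed training.
Qin, Zhang, Liang and Liu proved that one such method, \alg, reaches stationarity at rate $O((KT)^{-1/3})$ with $K$ nodes and $T$ local iterations.
Their proof has four lemmas and controls three errors separately.
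We give a proof of about one page that rests on a single identity: each local momentum equals the local gradient, plus a fading drift correction, plus a sum of orthogonal noise terms.
Pythagoras' theorem then bounds all the noise at once, and the momenta of different nodes are never compared.
The algorithm, assumptions, stepsize and momentum parameter are unchanged.
The conclusion is slightly stronger, since it holds in the nuclear norm and for every initial batch size.
\end{abstract}

\section{Introduction}
In distributed learning, nodes often take several local steps between communications.
The \alg{} method of Qin et al.~\cite{qin} does this with the orthogonalized update of Muon~\cite{jordan} and the variance-reduced momentum of STORM~\cite{storm}.
Its main guarantee \cite[Theorem~1]{qin} is an $O((KT)^{-1/3})$ bound on the average gradient norm.

A proof of this guarantee faces two obstacles.
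\textbf{First}, orthogonalization is nonlinear, so an accurate mean momentum is not enough. The individual momenta must track the global gradient, although each node samples only its own data.
\textbf{Second}, the speedup in $K$ comes from averaging noise over the nodes, and this happens only periodically.

Qin et al.\ meet these obstacles by splitting the tracking error into the disagreement between models, the disagreement between momenta, and the error of the mean momentum.
Each part has its own lemma, and each of the last two requires deriving and solving a recursive inequality.
We instead solve the momentum recursion exactly, before taking any norm.
This gives the following.

\begin{itemize}
\item \textbf{A closed form for the local momentum:}
Averaging STORM momenta leaves at each node a correction $\nabla f-\nabla f^{(k)}$, as in SCAFFOLD~\cite{scaffold}, which then fades geometrically. Apart from the corrected local gradient, the momentum contains only martingale noise (Lemma~\ref{lem:form}).

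\item \textbf{A short proof of the main theorem:}
The closed form removes both obstacles together. The momentum-consensus estimate disappears, and there is no recursive inequality to solve. Appendix~\ref{app:main} contains the whole proof.

\item \textbf{No loss of strength:}
The same identity recovers the explicit finite-horizon bound of \cite{qin}, without its term quadratic in the communication period. It also covers inexact orthogonalization and compressed momenta. The main proof uses neither supplement.
\end{itemize}

\section{Related Work}
Three lines of work bear on our argument.

\smallskip
\textbf{1) Normalized Momentum and Muon:}
Cutkosky and Mehta~\cite{cm} analyze normalized SGD on one machine by pairing a descent inequality with an unrolled momentum error.
We use that pattern, including their way of summing the initial error.
The spectral-norm form of the descent inequality is standard for Muon~\cite{kovalev,pethick}.
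The one-step error identity of STORM is due to Cutkosky and Orabona~\cite{storm}, and Qian et al.~\cite{qian} unroll it for centralized variance-reduced Muon.
These analyses have no local steps.

\smallskip
\textbf{2) Variance Reduction and Drift Correction in Distributed Learning:}
STEM~\cite{stem} periodically averages local STORM momenta, takes unnormalized steps, and is analyzed through consensus errors.
DANE~\cite{dane} and SCAFFOLD~\cite{scaffold} explicitly add $\nabla f-\nabla f^{(k)}$, or an estimate of it, to the local gradient.
The methods of \cite{murata,patel} obtain this correction by starting an undamped recursive estimator from a global gradient estimate.
The deterministic part of our identity is a damped version of that mechanism.
Comparable rates are proved in \cite{cheng,yan} for different algorithms, whose local steps reuse a global momentum.

\smallskip
\textbf{3) Muon with Local Steps:}
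The closest works are \cite{qin} and Zhang and Gao~\cite{zhanggao}.
The latter already uses the four-lemma scheme, with ordinary momentum and rate $O((KT)^{-1/4})$.
From both we keep the observation that orthogonalized steps have bounded length, so the models cannot drift far in one period.
The recursion for the error of the \emph{mean} momentum also appears in \cite{qin}.
Our contribution is to continue it exactly to each \emph{individual} node and to use the result in place of the consensus analysis.
The proof in \cite{qin} is the only earlier proof of the theorem that we know.

\section{Problem Statement and Preliminaries}

\subsection{Distributed Matrix-Valued Optimization}
Node $k\in\{1,\dots,K\}$ has a possibly nonconvex objective $f^{(k)}(W)=\E_{\xi\sim\mathcal D_k}f^{(k)}(W;\xi)$ on $\mathbb R^{m\times n}$.
The nodes seek a stationary point of $f=\frac1K\sum_kf^{(k)}$ from a common starting point $W_0$, and $\Delta:=f(W_0)-\inf f$ is assumed finite.
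A bar denotes an average over nodes, as in $\bar W_t=\frac1K\sum_kW_t^{(k)}$.

Let $d=\min\{m,n\}$.
The Frobenius, operator and nuclear norms obey $\|A\|_F\le\|A\|_*\le\sqrt d\,\|A\|_F$ and $|\langle A,B\rangle|\le\|A\|_*\|B\|_{\rm op}$.

\subsection{Orthogonalization}
If $M=U\Sigma V^\top$ is a compact singular value decomposition, put $\Orth(M)=UV^\top$, with $\Orth(0)=0$. Then
\[
\|\Orth(M)\|_{\rm op}\le1,\qquad \|\Orth(M)\|_F\le\sqrt d,\qquad \langle M,\Orth(M)\rangle=\|M\|_*.
\]

\section{\alg{} with Exact Orthogonalization}

\textbf{1) Algorithm Description:}
Algorithm~\ref{alg:main} is the method of \cite{qin} with exact orthogonalization and full-rank communication.
The symbols $W_t^{(k)}$ and $M_t^{(k)}$ always denote the values after any averaging at time $t$.

\begin{algorithm}[ht]
\caption{\alg{} \cite{qin}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\beta\in(0,1)$, and positive integers $\tau$, $B_0$, $T$
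\STATE Each node draws $B_0$ stochastic gradients at $W_0$; let $\bar M_0$ be the mean of all $KB_0$ of them
\STATE Set $W_0^{(k)}=W_0$ and $M_0^{(k)}=\bar M_0$ for every $k$
\FOR{$t=1,\dots,T$, at every node $k$}
\STATE $W_t^{(k)}\gets W_{t-1}^{(k)}-\eta\Orth(M_{t-1}^{(k)})$
\STATE If $\tau\mid t$, replace the models $W_t^{(k)}$ by their mean
\STATE Draw $\xi_t^{(k)}\sim\mathcal D_k$
\STATE $M_t^{(k)}\gets\beta M_{t-1}^{(k)}+\nabla f^{(k)}(W_t^{(k)};\xi_t^{(k)})-\beta\nabla f^{(k)}(W_{t-1}^{(k)};\xi_t^{(k)})$
\STATE If $\tau\mid t$, replace the momenta $M_t^{(k)}$ by their mean
\ENDFOR
\end{algorithmic}
\end{algorithm}

\smallskip
\textbf{2) Convergence Analysis:}
The assumptions are those of \cite{qin}. They hold for every node $k$ and all $W,W'$, with $\xi\sim\mathcal D_k$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W';\xi)\|_F^2\le L^2\|W-W'\|_F^2$.
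\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
All samples are independent, $\E\nabla f^{(k)}(W;\xi)=\nabla f^{(k)}(W)$, and $\E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W)\|_F^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
$\frac1K\sum_k\|\nabla f^{(k)}(W)-\nabla f(W)\|_F^2\le\delta^2$.
\end{assumption}

The first two assumptions and Jensen's inequality make every $\nabla f^{(k)}$, and hence $\nabla f$, $L$-Lipschitz.

\begin{theorem}[Convergence with exact orthogonalization]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold. Let $T\ge K^2$, $\eta=K^{1/3}/T^{2/3}$ and $1-\beta=\eta/2$.
For all $\tau,B_0\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar W_t)\|_*\le\frac{C_\tau}{(KT)^{1/3}},
\]
where
\[
C_\tau=\Delta+Ld\bigl(\tfrac12+4\tau\bigr)+\sqrt d\,\bigl((\tau-1)\delta+4\sigma\bigr)+\bigl(\sqrt d\,\sigma+4Ld\tau\bigr)\sqrt{\tau+1}.
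\]
\end{theorem}

The constant does not depend on $K$ or $T$, and $\|\cdot\|_F\le\|\cdot\|_*$.
Taking $B_0=\lceil T^{1/3}\rceil$ therefore gives \cite[Theorem~1]{qin}.

The proof is in Appendix~\ref{app:main}. If $s$ is the last synchronization time up to $t$, it starts from
\[
M_t^{(k)}=\nabla f^{(k)}(W_t^{(k)})+\beta^{t-s}\bigl(\nabla f(\bar W_s)-\nabla f^{(k)}(\bar W_s)\bigr)+\text{noise}.
\]
The correction cancels all but a fraction $1-\beta^{t-s}=O(\tau\eta)$ of the heterogeneity.
In the noise, every increment up to time $s$ has already been averaged over the $K$ nodes, and fewer than $\tau$ increments have not.

To keep the proof short, Theorem~\ref{thm:main} bounds all model displacements by one number.
Keeping their individual sizes gives the following sharper bound, proved in Appendix~\ref{app:finite}.

\begin{proposition}[Finite-horizon bound]\label{prop:finite}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold, and write $a=1-\beta$ and $h=\tau-1$. For all inputs of Algorithm~\ref{alg:main},
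\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar W_t)\|_*
\le\frac{\Delta}{\eta T}+\eta Ld\bigl(\tfrac12+4h\bigr)+2\sqrt d\,ah\delta
+2\sqrt h\,\bigl(\sqrt d\,a\sigma+\beta\eta Ld\bigr)+2\sqrt{d\mathcal V_T},
\]
where
\[
\mathcal V_T=\frac{\sigma^2}{KB_0aT}+\frac{2a\sigma^2}{K}+\frac{2L^2\eta^2d(4\tau-3)}{Ka}.
\]
\end{proposition}

The general bound in \cite[Appendix~A]{qin} has $4h$ in place of $2\sqrt h$, and has the extra term $8a\eta Ldh^2$.
So Proposition~\ref{prop:finite} implies that bound and the explicit constant derived from it.

\section{\alg{} with Approximate Orthogonalization and Low-Rank Communications}
Qin et al.\ also study Newton--Schulz directions and low-rank momentum messages.
Our argument applies to both through the following statement, proved in Appendix~\ref{app:ext}.

\begin{proposition}[Inexact directions and messages]\label{prop:ext}
In the setting of Theorem~\ref{thm:main}, make two changes to the algorithm.
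Replace $\Orth(M_t^{(k)})$ by $O_t^{(k)}$, where $\|O_t^{(k)}\|_{\rm op}\le1$ and $\|O_t^{(k)}-\Orth(M_t^{(k)})\|_{\rm op}\le\varepsilon<1$.
At each synchronization time $0<t<T$, add a common error $E_t$ to the averaged momentum, where $\E\|E_t\|_F\le\rho$.
If $O_t^{(k)}$ and $E_t$ are determined by the samples up to time $t$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar W_t)\|_*
\le\frac1{1-\varepsilon}\left(\frac{C_\tau}{(KT)^{1/3}}+\frac{4\sqrt d\,T^{2/3}}{\tau K^{1/3}}\,\rho\right).
\]
\end{proposition}

With the quantities $\varepsilon=\varepsilon_q$ and $\rho=\rho_{r,T}$ of \cite{qin}, this has the form of Theorems~2 and~3 and Corollary~1 there, with our $C_\tau$ as the constant.

\section{Conclusion}
The local momentum of \alg{} can be written in closed form, because STORM's gradient differences telescope and synchronization preserves the mean.
The $O((KT)^{-1/3})$ rate then follows from Lipschitz continuity, Pythagoras' theorem and the usual descent step, with no estimate of the disagreement between momenta.

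\appendix

\paragraph{Proof roadmap.}
Lemma~\ref{lem:form} is the closed form, and Theorem~\ref{thm:main} follows from it directly.
Appendices~\ref{app:finite} and~\ref{app:ext} adapt that proof to the two propositions.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $a=1-\beta$ and $h=\tau-1$. For a time $t$, let $s=\tau\lfloor t/\tau\rfloor$, so that $0\le t-s\le h$.
Let $\zeta_j^{(k)}(W)=\nabla f^{(k)}(W;\xi_j^{(k)})-\nabla f^{(k)}(W)$, and define the noise increments
\[
\bar Z_0=\bar M_0-\nabla f(W_0),\qquad
Z_j^{(k)}=\zeta_j^{(k)}(W_j^{(k)})-\beta\zeta_j^{(k)}(W_{j-1}^{(k)})\quad(j\ge1).
\]

\begin{lemma}[Closed form of the local momentum]\label{lem:form}
For all $t$ and $k$,
\begin{equation}\label{eq:form}
M_t^{(k)}=\nabla f^{(k)}(W_t^{(k)})+\beta^{t-s}\bigl(\nabla f(\bar W_s)-\nabla f^{(k)}(\bar W_s)\bigr)
+\underbrace{\sum_{j=0}^{s}\beta^{t-j}\bar Z_j+\sum_{j=s+1}^{t}\beta^{t-j}Z_j^{(k)}}_{=:\,N_t^{(k)}}.
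\end{equation}
\end{lemma}

\begin{proof}
Put $D_j^{(k)}=M_j^{(k)}-\nabla f^{(k)}(W_j^{(k)})$.
Before the momenta are averaged, their update reads $D_j^{(k)}=\beta D_{j-1}^{(k)}+Z_j^{(k)}$.
Averaging preserves the mean, so $\bar D_s=\sum_{j=0}^s\beta^{s-j}\bar Z_j$.
At time $s$ all nodes share one model and one momentum, so $D_s^{(k)}=\bar D_s+\nabla f(\bar W_s)-\nabla f^{(k)}(\bar W_s)$.
Applying the update $t-s$ more times, with no averaging, gives \eqref{eq:form}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A local step has Frobenius length at most $\eta\sqrt d$, and balls are convex.
Hence the models at times $s,\dots,s+\tau$, and their means, lie within $R:=\tau\eta\sqrt d$ of $\bar W_s$.
In particular, $\|W_j^{(k)}-W_{j-1}^{(k)}\|_F\le2R$ for all $j\ge1$.

\smallskip
\emph{Noise.}
Condition on the samples drawn before time $j\ge1$.
They determine all models up to time $j$, so $Z_j^{(1)},\dots,Z_j^{(K)}$ are conditionally independent and centered. Write
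\begin{equation}\label{eq:split}
Z_j^{(k)}=a\,\zeta_j^{(k)}(W_j^{(k)})+\beta\bigl[\zeta_j^{(k)}(W_j^{(k)})-\zeta_j^{(k)}(W_{j-1}^{(k)})\bigr].
\end{equation}
The bracket is the gradient difference of Assumption~\ref{as:smooth} minus its mean, and centering does not increase a second moment.
With Assumption~\ref{as:var} and Minkowski's inequality, this gives $\E\|Z_j^{(k)}\|_F^2\le v^2$ for $v:=a\sigma+2LR$.
Thus $\E\|\bar Z_j\|_F^2\le v^2/K$ for $j\ge1$, while $\E\|\bar Z_0\|_F^2\le\sigma^2/(KB_0)\le\sigma^2$.
The summands of $N_t^{(k)}$ are martingale differences, so they are orthogonal in mean square. Since $\sum_{i\ge0}\beta^{2i}\le1/a$,
\begin{equation}\label{eq:noise}
\E\|N_t^{(k)}\|_F\le\Bigl(\beta^{2t}\sigma^2+\frac{v^2}{Ka}+hv^2\Bigr)^{1/2}\le\beta^t\sigma+v\sqrt{\frac1{Ka}+h}.
\end{equation}

\emph{Tracking.}
Subtract $\nabla f(\bar W_t)$ from \eqref{eq:form}:
\begin{align*}
M_t^{(k)}-\nabla f(\bar W_t)={}&\bigl[\nabla f^{(k)}(W_t^{(k)})-\nabla f^{(k)}(\bar W_s)\bigr]+\bigl[\nabla f(\bar W_s)-\nabla f(\bar W_t)\bigr]\\
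&+(1-\beta^{t-s})\bigl(\nabla f^{(k)}(\bar W_s)-\nabla f(\bar W_s)\bigr)+N_t^{(k)}.
\end{align*}
Each square bracket has norm at most $LR$, and $1-\beta^{t-s}\le ah$. By Assumption~\ref{as:het} and \eqref{eq:noise},
\begin{equation}\label{eq:track}
\frac1K\sum_k\E\|M_t^{(k)}-\nabla f(\bar W_t)\|_F\le2LR+ah\delta+\beta^t\sigma+v\sqrt{\frac1{Ka}+h}.
\end{equation}

\emph{Descent.}
For all matrices $G$ and $M$,
\begin{equation}\label{eq:align}
\langle G,\Orth(M)\rangle\ge\|M\|_*-\|M-G\|_*\ge\|G\|_*-2\sqrt d\,\|M-G\|_F.
\end{equation}
Since $\bar W_{t+1}=\bar W_t-\frac\eta K\sum_k\Orth(M_t^{(k)})$ and $f$ is $L$-smooth, it follows that
\[
\|\nabla f(\bar W_t)\|_*\le\frac{f(\bar W_t)-f(\bar W_{t+1})}{\eta}+\frac{\eta Ld}2+\frac{2\sqrt d}K\sum_k\|M_t^{(k)}-\nabla f(\bar W_t)\|_F.
\]
Average over $t<T$, take expectations, and use \eqref{eq:track} and $\sum_t\beta^t\le1/a$:
\begin{equation}\label{eq:final}
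\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar W_t)\|_*\le\frac\Delta{\eta T}+\frac{\eta Ld}2
+2\sqrt d\left(2LR+ah\delta+\frac\sigma{aT}+v\sqrt{\frac1{Ka}+h}\right).
\end{equation}
Finally, let $\epsilon=(KT)^{-1/3}$. The parameters satisfy $1/(\eta T)=\epsilon$ and $2a=\eta=K\epsilon^2\le\epsilon$, where the inequality is $T\ge K^2$.
Hence $v=\eta(\sigma/2+2L\tau\sqrt d)$ and $\eta\sqrt{1/(Ka)+h}\le\epsilon\sqrt{\tau+1}$.
The right side of \eqref{eq:final} is therefore at most $C_\tau\epsilon$.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

\begin{proof}
Only the last three lines of Appendix~\ref{app:main} used the choice of parameters. We sharpen \eqref{eq:track}.
Let $\lambda=\eta\sqrt d$.
The models at time $t$ lie within $h\lambda$ of $\bar W_s$, so the term $2LR$ can be replaced by $2Lh\lambda$.
Also $\|W_j^{(k)}-W_{j-1}^{(k)}\|_F\le\ell_j$, where $\ell_j=(2\tau-1)\lambda$ if $\tau\mid j$ and $\ell_j=\lambda$ otherwise.
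Counting synchronizations as in \cite{qin},
\[
\sum_{j=1}^T\ell_j^2\le T\lambda^2+\frac T\tau\bigl((2\tau-1)^2-1\bigr)\lambda^2=T(4\tau-3)\lambda^2.
\]
By \eqref{eq:split}, $\E\|Z_j^{(k)}\|_F^2\le(a\sigma+\beta L\ell_j)^2$.
The second sum in \eqref{eq:form} has no index divisible by $\tau$, so its expected norm is at most $\sqrt h\,(a\sigma+\beta L\lambda)$.
For the first sum, orthogonality gives
\[
\frac1T\sum_{t=0}^{T-1}\E\Bigl\|\sum_{j=0}^s\beta^{t-j}\bar Z_j\Bigr\|_F^2
\le\frac1{aT}\Bigl(\frac{\sigma^2}{KB_0}+\sum_{j=1}^T\frac{2a^2\sigma^2+2L^2\ell_j^2}K\Bigr)\le\mathcal V_T.
\]
By Jensen's inequality, the time average of the left side of \eqref{eq:track} is thus at most
\[
2Lh\lambda+ah\delta+\sqrt h\,(a\sigma+\beta L\lambda)+\sqrt{\mathcal V_T}.
\]
Using this in place of the parenthesis in \eqref{eq:final} proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

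\begin{proof}
Steps still have length at most $\eta\sqrt d$, and the models at time $j$ still depend only on earlier samples.
So the radius $R$ and the bound \eqref{eq:noise} remain valid.

As in \cite{qin}, we keep the communication errors apart from the noise.
Set $E_j=0$ at times when no error is added.
In the proof of Lemma~\ref{lem:form}, the mean now obeys $\bar D_j=\beta\bar D_{j-1}+\bar Z_j+E_j$, and the nodes still agree at time $s$.
Hence \eqref{eq:form} gains the term $\sum_{j\le s}\beta^{t-j}E_j$.
There are at most $T/\tau$ errors, so the expected norm of this term, averaged over $t<T$, is at most $\rho/(a\tau)$.

Next, a direction $O$ computed from $M$ has $\|O\|_{\rm op}\le1$ and $\langle M,O\rangle\ge(1-\varepsilon)\|M\|_*$. Therefore \eqref{eq:align} becomes
\[
\langle G,O\rangle\ge(1-\varepsilon)\|G\|_*-2\sqrt d\,\|M-G\|_F.
\]
So \eqref{eq:final} holds with its left side multiplied by $1-\varepsilon$ and with $2\sqrt d\,\rho/(a\tau)$ added on the right.
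Substituting $a=K^{1/3}/(2T^{2/3})$ finishes the proof.
\end{proof}

\end{document}
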